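# Exploring the Switching Set: Exact Small-ε Sample Complexity of Policy Identification in Regular Continuous-State MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many transitions of a single trajectory are needed to identify an $\varepsilon$-optimal deterministic policy in a discounted Markov decision process (MDP) with continuous states and finitely many actions. The learner must be correct on all communicating MDPs on the $d$-torus with bounded transition densities and $\beta$-Hölder kernels, where $\beta<1$. Its cost is measured at a *regular* instance: a Lipschitz MDP in the interior of this class, with continuous densities, a margin condition, and optimal actions that tie only in pairs and with nonzero noise.

For every fixed error probability $\delta\le1/2$, we determine the instance-optimal sample complexity as $\varepsilon\to0$, including its constant. The constant is given by a linear program over stationary allocations. Its objective involves only the variance of the temporal-difference error at states where two actions tie. One model-free algorithm attains it at every regular instance. The optimal logarithmic factor is one quarter of that given by a union bound. The same algorithm is asymptotically optimal when $\delta$ is below an explicit power of $\varepsilon$, and is within a factor $25/16+o(1)$ of optimal in between.

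## 1 Introduction

Best Policy Identification (BPI) asks an agent to explore an unknown MDP until it can return a nearly optimal policy. In tabular MDPs, an instance-specific lower bound describes the best possible exploration as $\delta\to0$ [2, 3]. The bound is the value of a non-convex problem that depends on the whole model.

Russo and Proutiere [1] asked whether this approach can be made model-free and carried to continuous states. They proposed a surrogate built from sub-optimality gaps and moments of the value function, and found in experiments that the variance was sufficient. Their continuous-state algorithm performs well empirically but has no guarantee. The tabular theory does not provide one: the surrogate grows with the inverse square of the minimum gap, and this gap is zero as soon as the optimal action switches in a continuous MDP.

It is therefore unclear what the optimal allocation is in a continuous MDP, whether variances determine it, and whether it can be attained without a model. We answer these questions for regular instances of a Hölder class. We let the accuracy $\varepsilon$ tend to zero and allow $\delta$ to stay fixed. In this regime the cost concentrates on the *switching set* $\Sigma$, where two actions are optimal. Let $w(s)$ be the sum of the standard deviations of their temporal-difference (TD) errors. The smallest expected number of transitions is

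$$
(1+o(1))\,(1-\delta)\,\frac{d/\beta-\alpha}{4}\;c_\star\,T(\phi)\,\frac{\log(1/\varepsilon)}{\varepsilon^{2+d/\beta}},
\qquad
T(\phi)=\min_{\omega}\max_{s\in\Sigma}\frac{w(s)^{2+d/\beta}}{p_\omega(s)} .
$$

Here $p_\omega$ is the state density of a stationary allocation $\omega$, $\alpha$ is the margin exponent, and $c_\star$ is an explicit constant of the class.

The paper makes three contributions. (1) We prove a lower bound at each regular instance, valid even for algorithms designed for that instance. (2) We give a model-free algorithm, Switch-BPI, that matches it without knowing $\Sigma$, $\alpha$ or the dynamics. (3) We introduce a stopping rule that replaces the union bound over nearly tied states by a comparison between errors and alarms. This rule yields the factor $1/4$.

## 2 Related Work

**Exploration in tabular and linear MDPs.** Instance-optimal identification as $\delta\to0$ was established for bandits in [4], and for problems with several correct answers in [5]. The MDP lower bound and its relaxations appear in [2, 3, 1], and a linear version appears in [6]. Kone and Jamieson [7] attain the small-$\delta$ limit for exact identification in episodic tabular MDPs. At fixed confidence, additional terms matter [8], and instance-dependent guarantees such as [9] leave logarithmic and horizon factors unresolved. Our navigation step follows the known idea of solving a coverage problem through a sequence of intrinsic rewards [10, 11].

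**Exploration in continuous spaces.** Worst-case rates, up to logarithms, are known for Lipschitz MDPs under a covering behavior policy [12, 13] and for smooth MDPs with a generative model [14]. Our exponent $2+d/\beta$ is the usual one for this smoothness. For noisy optimization of a Lipschitz function, without dynamics, Zhao [15] characterizes the small-$\delta$ complexity by a game. We know of no earlier result that gives the exact instance-optimal constant, at fixed confidence, for active exploration in a nonparametric MDP.

**Sharp nonparametric statistics.** The kernel $(1-|x|^\beta)_+$ and the matching bumps come from exact minimax estimation in sup norm [16, 17]. Sampling in proportion to standard deviations is Neyman's allocation [18]. Our lower bound uses sparse mixtures as in [19, 20], and the value $1/4$ corresponds to a point on their detection boundary. Testing a smooth fit before relying on it is familiar from adaptive confidence bands [21]. Margin conditions on action gaps were studied in [22].

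## 3 Preliminaries

**Markov decision process.** The state space is $S=\mathbb R^d/\mathbb Z^d$, with distance $|s-\tilde s|$ and volume $|B|$. The action set $A$ is finite, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. An MDP specifies the joint law $P(s,a)$ of the reward and next state $(r,s')\in[0,1]\times S$.

We write $Q^\star$ and $V^\star$ for the optimal values, and $\Delta(s)$ for the difference between the two largest entries of $Q^\star(s,\cdot)$. Define

$$
\Sigma=\{s:\Delta(s)=0\},\qquad \sigma(s,a)^2=\operatorname{Var}\big(r+\gamma V^\star(s')\mid s,a\big).
$$

We normalize the Hellinger distance as $\operatorname{hel}(P,P')=2\|\sqrt P-\sqrt{P'}\|_2$. Fix $\beta\in(0,1)$, $L>0$ and $\bar p>1$. The class $\mathcal M$ consists of the MDPs with the following properties.

- **(M1)** $\operatorname{hel}(P(s,a),P(\tilde s,a))\le L|s-\tilde s|^\beta$ for all $s,\tilde s,a$.
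- **(M2)** The next state has a density $p(\cdot\mid s,a)\le\bar p$.
- **(M3)** The MDP is communicating, in the following sense. For some integer $D$, from every state, uniformly random actions visit any Borel set $B$ at one of the times $1,\dots,D$ with probability at least $|B|/D$.

The learner knows $(d,A,\gamma,\beta,L,\bar p)$. The integer $D$ is unknown and may be arbitrarily large.

**Regular instances.** We call $\phi\in\mathcal M$ *regular* if it satisfies three further conditions.

- **(R1)** Condition (M1) holds with a constant smaller than $L$, and $s\mapsto P(s,a)$ is Lipschitz for $\operatorname{hel}$. The density $p$ is jointly continuous and smaller than $\bar p$.
- **(R2)** The set $\Sigma$ is nonempty. At each $s\in\Sigma$, exactly two actions are optimal, and both have $\sigma(s,a)>0$. We write $w(s)$ for the sum of these two standard deviations.
- **(R3)** There is $\alpha>0$ such that $|\{s\in U:\Delta(s)\le u\}|=u^{\alpha+o(1)}$ as $u\downarrow0$, for every open set $U$ that meets $\Sigma$.

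Condition (R3) holds with $\alpha=1$ when the two tied $Q$-functions are $C^1$ and their difference has nonzero gradient on $\Sigma$. We always have $\alpha\le d$, because $\Delta$ is Lipschitz.

**Best policy identification.** The agent follows one trajectory from a fixed initial state, stops at a time $\tau$, and returns a deterministic policy $\hat\pi$. It is *$(\varepsilon,\delta)$-PAC* if, in every MDP of $\mathcal M$, it stops almost surely and $\|V^\star-V^{\hat\pi}\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The norm is the supremum over all states. The instance-optimal sample complexity is

$$
\tau^\star(\phi,\varepsilon,\delta)=\inf\{\mathbb E_\phi[\tau]:\text{the algorithm is }(\varepsilon,\delta)\text{-PAC}\}.
$$

From now on, asymptotic notation refers to $\varepsilon\to0$ with $\phi$ fixed, **uniformly over $\delta\in(0,1/2]$**.

## 4 Towards Exact Exploration Allocations

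Set $\nu=2+d/\beta$, and let $f(x)=(1-|x|^\beta)_+$ on $\mathbb R^d$. With $\mathrm v_d$ the volume of the unit ball, define

$$
c_\star=\frac{2L^{d/\beta}}{\int f^2}=\frac{(d+\beta)(d+2\beta)}{\beta^2\,\mathrm v_d}L^{d/\beta},\qquad n_\varepsilon=c_\star\varepsilon^{-\nu}.
$$

For a probability measure $\omega$ on $S\times A$, let $p_\omega(s')=\int p(s'\mid s,a)\,\omega(ds,da)$. The set $\Omega(\phi)$ of stationary allocations consists of those $\omega$ whose state marginal has density $p_\omega$. The characteristic time is

$$
T(\phi)=\min_{\omega\in\Omega(\phi)}\ \max_{s\in\Sigma}\ \frac{w(s)^\nu}{p_\omega(s)}. \tag{1}
$$

Equivalently, $1/T(\phi)$ is the largest $x$ for which some $\omega\in\Omega(\phi)$ satisfies $p_\omega\ge xw^\nu$ on $\Sigma$. This is an infinite-dimensional linear program. Neither spans nor higher moments appear in it.

### 4.1 The sample complexity

Write $\lambda=\log(1/\varepsilon)$, $\ell=\log(1/\delta)$, $k=(d/\beta-\alpha)\lambda$ and $\bar k=\max(k,\ell/4)$. At resolution $\varepsilon^{1/\beta}$ there are $e^{(1+o(1))k}$ nearly tied cells. Define

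$$
\underline\Lambda=\max_{u\in[1/2,1]}\{u\ell+u(1-u)k\}
=\begin{cases}(k+\ell)^2/(4k),&\ell\le k,\\ \ell,&\ell\ge k,\end{cases}
\qquad
\overline\Lambda=\frac{(\sqrt\ell+2\sqrt{\bar k})^4}{64\,\bar k}.
$$

**Theorem 4.1.** *For every regular $\phi$,*
$$
\tau^\star(\phi,\varepsilon,\delta)\ge(1-o(1))(1-\delta)\,T(\phi)\,n_\varepsilon\,\underline\Lambda .
$$

Theorem 5.1 below gives the corresponding upper bound with $\overline\Lambda$. Together they yield our main result.

**Theorem 4.2.** *Let $\phi$ be regular and let $\varepsilon\to0$.*

1. *If $\delta\le1/2$ is fixed, or more generally if $\ell=o(\lambda)$, then*
$$\tau^\star=(1+o(1))(1-\delta)\,\tfrac14(d/\beta-\alpha)\,T(\phi)\,n_\varepsilon\log(1/\varepsilon).$$
2. *If $\delta\le\varepsilon^{4(d/\beta-\alpha)}$, then $\tau^\star=(1+o(1))\,T(\phi)\,n_\varepsilon\log(1/\delta)$.*

*Switch-BPI attains both expressions. For all $\delta\le1/2$, its expected sample complexity is at most $(25/16+o(1))\tau^\star$.*

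*Proof.* If $\ell=o(k)$, both $\underline\Lambda$ and $\overline\Lambda$ are $(1+o(1))k/4$. If $\ell\ge4k$, both equal $\ell$. Put $y=\sqrt{\ell/k}$. For $y\le1$, the ratio $(\overline\Lambda/\underline\Lambda)^{1/2}$ is $(y+2)^2/(4+4y^2)\le5/4$. For $1\le y\le2$, it is $(y+2)^2/(8y)\le9/8$. ∎

The factor $1-\delta$ appears because a learner may spend its error budget by stopping immediately.

A Gaussian analogy explains the factor $1/4$. Consider $e^k$ independent standard normal statistics, one per tied cell. Their maximum is about $z=\sqrt{2k}$, so larger values can raise an alarm. Now shift one mean to $\mu\in(0,z)$. That statistic has the wrong sign with probability about $e^{-\mu^2/2}$, and raises an alarm with probability about $e^{-(z-\mu)^2/2}$. The alarm is the more likely event once $\mu^2/2>k/4$. Beyond this point, an alternative with few shifted cells is unlikely to cause an error, and an alternative with many is detected.

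### 4.2 Example on the circle

Take $d=1$ and $A=\{+,-,0\}$. Action $\pm$ gives a Bernoulli reward of mean $\frac12\pm\frac14\sin(2\pi s)$ and an independent uniform next state. Action $0$ gives no reward. Its next state has a fixed continuous density, which attains its maximum $p_{\max}$ at both $0$ and $1/2$.

For large enough $L$ and $\bar p>p_{\max}$, this MDP is regular, with $\Sigma=\{0,1/2\}$ and $\alpha=1$. Since $V^\star$ has span $1/4$, action $0$ is the worst action in every state, with gap at least $1/4$. Yet (1) is solved by always playing it, and $T(\phi)=w(0)^\nu/p_{\max}$.

Consider the continuous-state rule of [1] with exact inputs and no uniform mixing. The minimum gap is zero, so its probability of playing action $0$ vanishes with its regularization parameter. The objective (1) of its allocation therefore tends to $p_{\max}T(\phi)$. Variances determine how many samples are needed, but collecting them efficiently requires planning.

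## 5 A Model-Free Algorithm

### 5.1 Description of Switch-BPI

The *grid of mesh $\varrho$* is the coarsest dyadic partition of $S$ whose cubes have diameter at most $\varrho$. We identify each cell with its center. An average of $m$ samples always uses the first $m$ collected in the relevant step.

**Fitted $Q$-iteration.** The routine $\mathrm{Fit}(g,\gamma',\varrho,\upsilon,\delta')$ takes a reward function $g(r,s')\in[0,1]$. Let $H'=1/(1-\gamma')$ and $J=\lceil H'\log(H'/\upsilon)\rceil$, and let $N$ be the number of cell-action pairs at mesh $\varrho$. Start from $Q_0=0$. In sweep $j\le J$, play uniformly until every pair has $\lceil(H'/\upsilon)^2\log(2JN/\delta')\rceil$ new samples. On each pair, let $Q_j$ be the average of $g+\gamma'\max_aQ_{j-1}(s',a)$ over these samples. Return $Q_J$.

Set
$$
\eta=1/\log\lambda,\qquad \delta_1=\eta\delta,\qquad \Gamma=\log(1/\delta_1)+\lambda .
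$$
To *fall back* means to run $\mathrm{Fit}(r,\gamma,(\varepsilon/(2LH^3))^{1/\beta},\varepsilon/(8H^2),\delta_1)$ and return its greedy policy. There is a threshold $\varepsilon_0$ that depends only on the known class parameters. For $\varepsilon>\varepsilon_0$, the algorithm falls back at once, with $\delta$ in place of $\delta_1$. Otherwise it proceeds as follows.

**Step 0.** With probability $(1-3\eta)\delta$, stop and return any policy.

**Step 1 (pilot).** Compute $\hat Q=\mathrm{Fit}(r,\gamma,\varepsilon/\lambda,\varepsilon/\lambda,\varepsilon)$. Let $\hat V=\max_a\hat Q$, and let $\hat\Delta$ be the difference between the two largest entries of $\hat Q$. The *target* of a later transition is $Y=r+\gamma\hat V(s')\in[0,H]$.

**Step 2 (audit).** Use the fine grid of mesh $(\eta\varepsilon)^{1/\beta}$, with cell volume $v$. It refines the pilot grid. Play uniformly until each pair $(x,a)$ has $m_0=\lceil\eta v\varepsilon^{-\nu}\Gamma\rceil$ targets. Compute their mean $\bar Y(x,a)$ and standard deviation $\hat\sigma(x,a)$. The *band* $\mathcal B$ is the set of cells with $\hat\Delta(x)\le\varepsilon\lambda$. Fall back unless both checks pass.

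- **(C1)** $\max_{x,a}|\bar Y-\hat Q|\le\varepsilon\lambda/4$ and $v\sum_{x,a}|\bar Y-\hat Q|\le2\eta\varepsilon$.
- **(C2)** $0<v\,\#\mathcal B\le\eta$. In each band cell, exactly two actions satisfy $\hat V-\hat Q\le\varepsilon\lambda$, and both have $\hat\sigma\ge\eta$.

Call these two actions $a_x^+$ and $a_x^-$, with $a_x^+$ greedy for $\hat Q$.

**Step 3 (allocation).** Define positive numbers $b,z,\mu$ by
$$
b^2=2\log\frac1{\delta_1}+\eta^{1/4}\Gamma,\qquad
z^2=\max\Big\{2\log\#\mathcal B+\eta^{1/4}\Gamma,\ \frac{b^2}4\Big\},\qquad
\mu=\frac{(b+2z)^2}{8z}.
$$
For $x\in\mathcal B$ and a fine cell $y$, set $\hat w_x=\hat\sigma(x,a_x^+)+\hat\sigma(x,a_x^-)$ and
$$
h_x=\Big(\frac{\varepsilon}{L\hat w_x}\Big)^{1/\beta},\qquad
f_{xy}=\Big(1-\frac{|y-x|^\beta}{h_x^\beta}\Big)_+,\qquad
m_x^\pm=\Big\lceil\frac{\mu^2\,\hat w_x\,\hat\sigma(x,a_x^\pm)}{\varepsilon^2\sum_yf_{xy}^2}\Big\rceil .
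$$
The *window* of $x$ consists of the cells $y$ with $f_{xy}>0$. In each of them, $x$ requests $m_x^\pm$ targets of action $a_x^\pm$. The *quota* $m(y,a)$ is the largest request for $(y,a)$, or zero if there is none.

**Step 4 (navigation).** On the coarse grid of mesh $\eta$, put $U_c=\max_{y\subset c}\sum_am(y,a)/v$. Call $c$ *active* if $U_c>0$. For active cells, let $U_{\min}=\min_cU_c$ and $g_c=(U_{\min}/U_c)\mathbf 1_c$. Set $n_1=\lceil\varepsilon^{1-\nu}\Gamma\rceil$. Repeat the following at most $\lceil1/(\eta\varepsilon)\rceil$ times, stopping when all quotas are filled.

1. Let $G_c$ be the sum of $g_c(s_{t+1})$ over all previous epochs. Let $g$ be the convex combination of the $g_c$ with weights proportional to $\exp(-\sqrt\varepsilon\,G_c/n_1)$.
2. Run $\mathrm{Fit}(g(s'),1-1/\lambda,\lambda^{-3},\lambda^{-3},\varepsilon^3)$. Its transitions do not count toward the quotas.
3. Run an *epoch* of $n_1$ steps. If an action has an unfilled quota in the current fine cell, play such an action and record its target. Otherwise act greedily for the function just fitted.

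If quotas remain unfilled, fill them by playing uniformly.

**Step 5 (decision).** Let $\bar Y_{xy}^\pm$ be the mean of the first $m_x^\pm$ targets recorded at $(y,a_x^\pm)$ in Step 4. Set
$$
X_x=\frac{\mu\sum_yf_{xy}(\bar Y_{xy}^+-\bar Y_{xy}^-)}{\varepsilon\sum_yf_{xy}^2},\qquad
\hat X_x=\frac{\mu\,\hat\Delta(x)\sum_yf_{xy}}{\varepsilon\sum_yf_{xy}^2},\qquad
\kappa_x^\pm=(z-\mu\pm\hat X_x)_+ .
$$
If $|X_x-\hat X_x|>z$ for some $x\in\mathcal B$, raise an *alarm* and fall back. Otherwise return the greedy policy of $\hat Q$, changed to $a_x^-$ on every band cell where
$$
X_x<-\mu+\sqrt{b^2+(\kappa_x^-)^2}. \tag{2}
$$

### 5.2 Guarantee

**Theorem 5.1.** *For $\varepsilon\in(0,1)$ and $\delta\in(0,1/2]$, Switch-BPI is $(\varepsilon,\delta)$-PAC on $\mathcal M$. At every regular $\phi$,*
$$
\mathbb E_\phi[\tau]\le(1+o(1))(1-\delta)\,T(\phi)\,n_\varepsilon\,\overline\Lambda .
$$

Every statistic, including $X_x$, can be accumulated online. The algorithm stores a constant number of scalars per cell-action pair, or $\tilde O(\varepsilon^{-d/\beta})$ scalars in total. It keeps no past transitions and never estimates a transition kernel.

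## 6 Conclusions

At regular instances of a Hölder class, high-accuracy policy identification reduces to covering the switching set at a density determined by TD variances. This supports, in a continuous setting, the view of [1] that variances are the relevant measure of noise. Combined with planned navigation and an alarm-based stopping rule, they give the exact instance-optimal constant at fixed confidence without a model.

# Appendix

### Limitations

- **Assumptions.** We do not treat three-way ties, $\beta\ge1$, deterministic dynamics, state spaces with boundary, or randomized output policies.
- **Intermediate confidence.** When $\ell$ is comparable to $k$ and below $4k$, our bounds differ by a factor of at most $25/16$. The exact constant there remains open.
- **Asymptotics.** The remainder terms decay slowly and depend on $D$. We report no experiments and make no claim about practical performance.

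## A Proofs

### A.1 Preliminaries

The letter $C$ denotes constants that depend only on the known class parameters. Constants in $O(\cdot)$ may also depend on the MDP. Besides the Azuma–Hoeffding inequality, we use two published results.

- *Freedman's inequality* [23]. Suppose a martingale starts at zero, has increments bounded by $c$, and has total conditional variance at most $V$. Then its absolute value ever reaches $y$ with probability at most $2\exp(-y^2/(2V+2cy))$.
- *Exponential weights* [24, Theorem 2.2]. With $N$ experts, losses in $[0,1]$ and rate $\vartheta$, the regret over $J$ rounds is at most $(\log N)/\vartheta+\vartheta J/8$.

**Lemma A.1.** *Let $\mathsf h=\operatorname{hel}(P,P')$ and $0\le Y\le H$. Then $\mathrm{TV}(P,P')\le\mathsf h/2$ and*
$$|\mathbb E_PY-\mathbb E_{P'}Y|\le\mathsf h\sqrt{\operatorname{Var}_PY}+H\mathsf h^2/4 .$$

*Proof.* Write $\sqrt{P'}=\sqrt P+u$, so that $\|u\|_2=\mathsf h/2$. Apply Cauchy–Schwarz to $\frac12\int|u|(\sqrt P+\sqrt{P'})$ and to the first term of $\int(Y-\mathbb E_PY)(2u\sqrt P+u^2)$. ∎

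In particular, $Q^\star$, $\Delta$ and $\sigma^2$ are Lipschitz at a regular instance. Thus $\Sigma$ is compact, and $w$ is continuous and positive on it.

The set $\Omega(\phi)$ is weakly compact, and $\omega\mapsto p_\omega$ is continuous in sup norm. Uniform play is a Feller chain on a compact space, so it has a stationary law. By (M3), this law has density at least $D^{-2}$. Hence the minimum in (1) is attained and $0<T(\phi)<\infty$.

**Lemma A.2.** *Consider an MDP in $\mathcal M$.*

1. *If $V$ is bounded and $F(s,a)=\mathbb E[r+\gamma V(s')\mid s,a]$, then $\|Q^\star-F\|_\infty\le H\bar p\,\|\max_aF-V\|_1$.*
2. *If $g(s)=V^\star(s)-Q^\star(s,\pi(s))$, then $\|g\|_\infty\le\|V^\star-V^\pi\|_\infty\le\|g\|_\infty+H\bar p\|g\|_1$.*

*Proof.* By (M2), the Bellman residual of $F$ is at most $\bar p\|\max_aF-V\|_1$. Contraction gives the first claim. For the second, write $V^\star(s)-V^\pi(s)=\sum_t\gamma^t\mathbb E_s^\pi[g(s_t)]$ and apply (M2) for $t\ge1$. ∎

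**Lemma A.3.** *On a grid with $N$ cell-action pairs, uniform play collects $m$ samples of every pair in expected time $O(N(m+\log N))$, from any state.*

*Moreover, suppose $\mathrm{TV}(P(s,a),P(\tilde s,a))\le\chi$ within each cell. Then, with probability at least $1-\delta'$, the output of $\mathrm{Fit}$ is uniformly within $2H'\upsilon+H'^2\chi$ of the optimal $Q$-function for $(g,\gamma')$.*

*Proof.* Each block of $D+1$ steps plays a given pair with conditional probability at least $1/(DN)$. After $j\ge2DNm$ blocks, some pair therefore lacks samples with probability at most $Ne^{-j/(8DN)}$. This proves the first claim.

By Azuma–Hoeffding and a union bound, with probability $1-\delta'$ every average in $\mathrm{Fit}$ is within $\upsilon$ of the average of its conditional means. Each sweep then applies the Bellman operator with error at most $\upsilon+H'\chi$. Sum these errors geometrically and use $\gamma'^JH'\le\upsilon$. ∎

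The fallback thus estimates $Q^\star$ within $\varepsilon/(2H)$ with probability at least $1-\delta_1$, and its greedy policy is then $\varepsilon$-optimal. Its expected length is $O(\lambda\varepsilon^{-\nu}\Gamma)$.

### A.2 Proof of Theorem 4.1

Write $\Lambda=\underline\Lambda$, $n=n_\varepsilon\Lambda$ and $T=T(\phi)$. Note that $\Lambda\ge k/4\to\infty$. Consider any sequence of pairs $(\varepsilon,\delta)$ and PAC algorithms with $\varepsilon\to0$.

**Proposition A.4.** *Fix $s^\circ\in\Sigma$, $\zeta\in(0,1)$ and $M>0$, and let $N_t=\sum_{j<t}p(s^\circ\mid s_j,a_j)$. The event*
$$E=\{\tau\le Mn,\ N_\tau\le(1-\zeta)w(s^\circ)^\nu n\}$$
*satisfies $\mathbb P_\phi(E)\le\delta+o(1)$.*

*Proof.* **Construction of the alternatives.** Write $w=w(s^\circ)$, and label the two tied actions $+$ and $-$. Choose $\chi>1$ and $\iota>0$ with
$$
\chi^{2+2d/\beta}(1-\zeta+\iota Mw^{-\nu})\le1-3\zeta/4, \tag{3}
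$$
and put $\chi'=(\chi-1)/3$. Take a ball $U$ around $s^\circ$ so small that the following hold for every $s$ in the ball of twice its radius:

- $|p(s\mid\cdot)-p(s^\circ\mid\cdot)|\le\iota$;
- the two best actions are $+$ and $-$, and $\sigma(s,\pm)\ge\sigma_0$ for a fixed $\sigma_0>0$;
- $\chi(\sigma(s,+)+\sigma(s,-))\ge(1+2\chi')w$.

Let $\theta_0=\chi\varepsilon/w$ and $h=(\chi\theta_0/L)^{1/\beta}$. Choose a maximal $(2+2^{1/\beta})h$-separated set $x_1,\dots,x_K$ in $\{s\in U:\Delta(s)\le\chi'\varepsilon\}$. By (R3), $\log K\ge(1-o(1))k$. Also $K=O(h^{-d})$. The bumps $\theta_i(s)=\theta_0f((s-x_i)/h)$ satisfy
$$
\int\theta_i^2=\frac{2\chi^{2+2d/\beta}}{w^\nu n_\varepsilon}. \tag{4}
$$
For $e\in\{-1,0,1\}^K$, the function $\theta_e=\sum_ie_i\theta_i$ is $\beta$-Hölder with constant $L/\chi$, because distinct supports are at least $2^{1/\beta}h$ apart.

For the actions $\pm$, define
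$$
\xi=\pm\frac{r+\gamma V^\star(s')-Q^\star(s,\pm)}{\max(\sigma(s,\pm),\sigma_0)},
$$
and let $\xi=0$ for all other actions. This function is bounded, is uniformly Lipschitz in $s$, and has conditional mean zero and conditional variance at most one. Let $\psi_e$ be the MDP with
$$dP_e(s,a)=(1+\theta_e(s)\xi)\,dP(s,a).$$

**The alternatives belong to $\mathcal M$.** For $|\theta|\le\theta_0$, the derivative of $2\sqrt{(1+\theta\xi)P}$ with respect to $\theta$ has $L^2$ norm at most $1+O(\varepsilon)$. For fixed $\theta$, the same function is Lipschitz in $s$ by (R1). Hence
$$
\operatorname{hel}(P_e(s,a),P_e(\tilde s,a))\le O(|s-\tilde s|)+(1+O(\varepsilon))(L/\chi)|s-\tilde s|^\beta .
$$
Since $\beta<1$, this gives (M1) below a fixed distance. Above that distance, (M1) follows from the strict inequality in (R1) and from $\operatorname{hel}(P_e,P)=O(\varepsilon)$. Condition (M2) follows from $\max p<\bar p$. Condition (M3) follows from $P_e\ge P/2$.

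**Each bump determines the correct action.** In $\psi_e$, the backup of $V_\phi^\star$ is $F(s,\pm)=Q^\star_\phi(s,\pm)\pm\theta_e(s)\sigma(s,\pm)$, and it equals $Q^\star_\phi$ for the other actions. The difference $\max_aF-V^\star_\phi$ is $O(\varepsilon)$. Since $h=o(\varepsilon)$, it is supported where $\Delta=O(\varepsilon)$, a set of volume $o(1)$.

Lemma A.2 now gives $Q^\star_{\psi_e}=F+o(\varepsilon)$, uniformly in $e$. If $e_i\ne0$, action $e_i$ therefore beats every other action at $x_i$ by at least $(1+\chi'-o(1))\varepsilon$. An $\varepsilon$-optimal policy of $\psi_e$ must satisfy
$$
\hat\pi(x_i)=e_i\quad\text{whenever }e_i\ne0. \tag{5}
$$

**Information collected in each bump.** Let $B_i(t)=\sum_{j\le t}\theta_i(s_j)^2$ and
$$
\tau'=\min\Big(\tau,\ \lfloor Mn\rfloor,\ \inf\{t:\max_iB_i(t)>2(1-\zeta/2)\Lambda\}\Big).
$$
The compensator of $B_i(t)-B_i(0)$ is at most $(N_t+\iota t)\int\theta_i^2$. On $E$, its value at time $\tau$ is at most $2(1-3\zeta/4)\Lambda$, by (3) and (4). Up to time $Mn$, the martingale part has increments $O(\varepsilon^2)$ and total conditional variance $O(\varepsilon^2\Lambda)$. Freedman's inequality and a union bound give
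$$
\mathbb P_\phi(E)\le\mathbb P_\phi(\tau=\tau')+o(1). \tag{6}
$$

Define the likelihood ratios $Z_i^\pm=\prod_{t<\tau'}(1\pm\theta_i(s_t)\xi_t)$, which have mean one under $\phi$. Put $I=(1-\zeta/3)\Lambda$, and let $u\in[1/2,1]$ attain the maximum that defines $\Lambda$.

We always have $\sum_{t<\tau'}\theta_i(s_t)^2\le2(1-\zeta/2)\Lambda$. A second-order Taylor expansion of each factor gives
$$
\mathbb E_\phi[(Z_i^\pm)^{1/u}]\le e^{(1-u)I/u^2}. \tag{7}
$$
Similarly, $\log Z_i^\pm$ has compensator at least $-(1+O(\varepsilon))(1-\zeta/2)\Lambda$, and its martingale part has variance $O(\Lambda)$. Chebyshev's inequality yields
$$
\mathbb P_\phi(Z_i^\pm<e^{-I})=O(1/\Lambda). \tag{8}
$$

**A sparse mixture.** Draw the $e_i$ independently, taking each of the values $\pm1$ with probability $q/2$, where
$$q=K^{-u}\exp\big(-(1-u)I/u-\zeta\Lambda/12\big)=o(1).$$
Let $\bar{\mathbb P}$ be the resulting law of the history up to $\tau'$, including the algorithm's randomness. The bumps are disjoint, so
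$$
\frac{d\bar{\mathbb P}}{d\mathbb P_\phi}=\prod_i(1+R_i),\qquad R_i=q\Big(\frac{Z_i^++Z_i^-}2-1\Big).
$$
For $y\ge-1/2$ we have $y-\log(1+y)\le|y|^{1/u}$. Using $\mathbb E_\phi R_i=0$ and (7),
$$
\mathrm{KL}(\mathbb P_\phi,\bar{\mathbb P})\le\sum_i\mathbb E_\phi|R_i|^{1/u}\le2Kq^{1/u}e^{(1-u)I/u^2}=2e^{-\zeta\Lambda/(12u)} .
$$
By Pinsker's inequality, the two laws are $o(1)$ apart in total variation.

Call $i$ *good* if $\min(Z_i^+,Z_i^-)\ge e^{-I}$ and $R_i\le1$. We have $\mathbb P_\phi(R_i>1)\le q$. Together with (8) and Markov's inequality, this shows that at least $K/2$ indices are good with probability $1-o(1)$. Let $E'$ be the event that this happens and $\tau=\tau'$.

Given the history, the $e_i$ are independent under the mixture, and $e_i=\pm1$ has probability $qZ_i^\pm/(2+2R_i)$. Whatever the output, a good index violates (5) with conditional probability at least $qe^{-I}/4$. On $E'$, the conditional error probability is therefore at least $1-e^{-\Xi}$, where $\Xi=Kqe^{-I}/8$. Since $\Lambda/u=\ell+(1-u)k$,
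$$
\log(8\Xi)=(1-u)\log K-I/u-\zeta\Lambda/12\ge-\ell+\zeta\Lambda/4-o(\Lambda).
$$
Thus $\delta/\Xi\to0$. The PAC property now gives
$$\bar{\mathbb P}(E')\le\frac{\delta}{1-e^{-\Xi}}\le\delta+\frac\delta\Xi=\delta+o(1).$$
Transferring this bound to $\mathbb P_\phi$ and using (6) proves the proposition. ∎

Suppose now that Theorem 4.1 fails. Then, along some sequence, $\mathbb E_\phi[\tau]/((1-\delta)n)\to T'<T$. Proposition A.4 and Markov's inequality give
$$\mathbb E_\phi N_\tau\ge(1-\delta-T/M-o(1))(1-\zeta)w(s^\circ)^\nu n.$$
As $M$ and $\zeta$ are arbitrary,
$$
\liminf\frac{\mathbb E_\phi N_\tau}{(1-\delta)n}\ge w(s^\circ)^\nu\qquad\text{for every }s^\circ\in\Sigma. \tag{9}
$$
In particular, $\mathbb E_\phi\tau\to\infty$.

Let $\omega_\varepsilon$ be the expected state-action occupation measure before $\tau$, divided by $\mathbb E_\phi\tau$. Then $\mathbb E_\phi N_\tau=p_{\omega_\varepsilon}(s^\circ)\,\mathbb E_\phi\tau$. For continuous $g$, optional stopping gives
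$$\Big|\int g\,d\omega_\varepsilon-\int g\,p_{\omega_\varepsilon}\Big|\le\frac{2\|g\|_\infty}{\mathbb E_\phi\tau}.$$
Any weak limit point $\omega$ therefore lies in $\Omega(\phi)$. By (9), it satisfies $T'p_\omega\ge w^\nu$ on $\Sigma$. This contradicts (1). ∎

### A.3 Proof of Theorem 5.1: correctness

Fix any MDP in $\mathcal M$. By Lemma A.3, the algorithm stops almost surely. The inequalities below hold for $\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ independent of $\delta$ and of the MDP. They use $\Gamma\ge\lambda$ and the fact that every fixed power of $1/\eta$ is eventually smaller than every positive power of $\lambda$.

Condition on the pilot, and let $F(s,a)=\mathbb E[Y\mid s,a]$. Within a fine cell, $F$ varies by at most $C\eta\varepsilon$.

**The audit event.** Let $\mathsf n(x,a)$ be the average of $Y_t-F(s_t,a_t)$ over the audit samples at $(x,a)$. We claim that the following three bounds hold with probability at least $1-e^{-\Gamma}$:
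$$
\max_{x,a}|\mathsf n|\le\eta^{-C}\varepsilon,\qquad v\sum_{x,a}|\mathsf n|\le\eta\varepsilon, \tag{10}
$$
$$
|\hat\sigma(x,a)^2-\operatorname{Var}(Y\mid s,a)|\le\sqrt\varepsilon\quad\text{whenever }L|s-x|^\beta\le\varepsilon/\eta. \tag{11}
$$

We have $m_0\ge\eta^C\varepsilon^{-2}\Gamma$, and the number $N$ of pairs satisfies $\log N\le C\Gamma$. Azuma–Hoeffding gives the first bound in (10), and the same bound for second moments, outside an event of probability $e^{-\Gamma}/2$. Both moments vary by at most $C\varepsilon/\eta$ over the range in (11), so (11) follows.

For the second bound in (10), apply Azuma–Hoeffding to each of the $2^N$ signed sums $v\sum\pm\mathsf n(x,a)$. The total failure probability is at most $2^N\exp(-N\eta^C\Gamma)\le e^{-\Gamma}/2$. This proves the claim.

Now condition also on the audit, and suppose that (10), (11), (C1) and (C2) hold. Then $\|F-\hat Q\|_\infty\le\varepsilon\lambda/2$. Outside the band, the pilot's greedy action therefore maximizes $F$. In a band cell, one of $a_x^\pm$ does. Moreover, $\|\max_aF-\hat V\|_1\le C\eta\varepsilon$, so Lemma A.2 gives
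$$
\|Q^\star-F\|_\infty\le C\eta\varepsilon. \tag{12}
$$

**The statistics $X_x$.** The definitions give $\eta^{1/8}\sqrt\Gamma\le b\le\mu\le2z\le C\sqrt\Gamma$ and $2\eta\le\hat w_x\le H$. The ratio of the fine mesh to $h_x$ lies between $\eta^C$ and $C\eta^{1/\beta}$. Each window thus contains at most $\eta^{-C}$ cells and meets at most $\eta^{-C}$ windows. Its states lie in the range of (11). By Riemann approximation,
$$
\sum_yf_{xy}^j=(1+o(1))\,\frac{h_x^d}{v}\int f^j\qquad(j=1,2), \tag{13}
$$
uniformly over cells and MDPs.

Let $M_x$ be $X_x$ with each target $Y_t$ replaced by $Y_t-F(s_t,a_t)$. It is the final value of a martingale. The increments are at most $H\varepsilon/(\mu\eta^2)$, and a bounded number of them are nonzero. By (11) and the definition of $m_x^\pm$, the total conditional variance differs from $1$ by at most $C\sqrt\varepsilon/\eta^2$.

Let $\Psi_x(u)$ be the sum of the conditional log-moment generating functions of these increments. Taylor expansion gives
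$$
|\Psi_x(u)-u^2/2|\le\eta\Gamma\qquad\text{for }|u|\le\sqrt\Gamma/\eta. \tag{14}
$$
Since $e^{uM_x-\Psi_x(u)}$ has mean one, it follows that
$$
\mathbb P(\pm M_x\ge y)\le e^{-y^2/2+\eta\Gamma}\qquad\text{for }0\le y\le\sqrt\Gamma/\eta. \tag{15}
$$

**Critical cells.** Call a band cell *critical*, with sign $e_x$, in either of two cases:

- $e_x=+1$, if $F(x,a_x^+)-F(x,a_x^-)\ge(1-\sqrt\eta)\varepsilon$ and $\hat X_x<z$;
- $e_x=-1$, if $F(x,a_x^-)-F(x,a_x^+)\ge(1-\sqrt\eta)\varepsilon$.

Under our conditioning, these cells and signs are deterministic. Put $\kappa_x=\kappa_x^{e_x}\le2z$ and $\rho=\eta^{1/3}\sqrt\Gamma$.

For a state $s$ in a cell $y$ of the window, Lemma A.1 and (11) give
$$
|F(s,a_x^\pm)-F(x,a_x^\pm)|\le\hat\sigma(x,a_x^\pm)L|y-x|^\beta+C\eta\varepsilon .
$$
Also $\hat w_xL|y-x|^\beta=\varepsilon(1-f_{xy})$. At a critical cell, the conditional means therefore contribute at least $\varepsilon(f_{xy}-2\sqrt\eta)$ to $e_x(\bar Y^+_{xy}-\bar Y^-_{xy})$. Summing over $y$ and using (13),
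$$
e_xX_x\ge\mu(1-C\sqrt\eta)+e_xM_x\ge\mu-\rho+e_xM_x. \tag{16}
$$

**Errors and alarms.** Let $\mathcal E$ be the event that no alarm is raised and some critical cell receives the action $a_x^{-e_x}$. We show that $\mathbb P(\mathcal E)\le\delta_1$. Set
$$W=\sum_{x\text{ critical}}e^{-\kappa_x^2/2}.$$

*Case 1: $W\le e^{\eta^{1/4}\Gamma/4}$.* By (2) and Lemma A.5 below, on $\mathcal E$ some critical cell has $e_xX_x\le\mu-\sqrt{b^2+\kappa_x^2}$. Then (15) and (16) give
$$
\mathbb P(\mathcal E)\le W\exp(-b^2/2+C\eta^{1/3}\Gamma)\le\delta_1 .
$$

*Case 2: $W>e^{\eta^{1/4}\Gamma/4}$.* Color the intersection graph of the windows greedily. One color class is a family of critical cells with disjoint windows that contributes at least $\eta^CW$ to $W$.

Set $u_x=\kappa_x+2\rho$. If $|e_xM_x-u_x|<\rho$, then (16) gives $e_xX_x>\mu+\kappa_x\ge z+e_x\hat X_x$, which raises an alarm. By Lemma A.6 below,
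$$
\mathbb P(\text{no alarm})\le\exp\big(-\tfrac12\eta^CWe^{-C\eta^{1/3}\Gamma}\big)\le\exp\big(-e^{\eta^{1/4}\Gamma/8}\big)\le e^{-\Gamma}\le\delta_1 .
$$

**Conclusion.** Suppose that no alarm is raised and $\mathcal E$ does not occur. By Lemma A.5, $a_x^-$ is returned only when $\hat X_x<z$. Hence, at the center of every band cell, the returned action loses less than $(1-\sqrt\eta)\varepsilon$ in $F$. Outside the band it loses nothing.

By (12) and (C2), the function $g=V^\star-Q^\star(\cdot,\hat\pi(\cdot))$ satisfies
$$\|g\|_\infty\le(1-\sqrt\eta+C\eta)\varepsilon,\qquad\|g\|_1\le C\eta\varepsilon.$$
Lemma A.2 shows that $\hat\pi$ is $\varepsilon$-optimal.

The audit, the event $\mathcal E$ and the fallback each contribute at most $\delta_1$ to the error probability. Together with Step 0, the total is at most $(1-3\eta)\delta+3\delta_1=\delta$. ∎

### A.4 Proof of Theorem 5.1: sample complexity

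Let $\phi$ be regular, and put $\bar n=n_\varepsilon\overline\Lambda$ and $T=T(\phi)$. Note that $\overline\Lambda\asymp\bar k\asymp\Gamma$. The algorithm passes Step 0 with probability $(1+o(1))(1-\delta)$. Fix $\zeta>0$. It suffices to bound the expected length of the remaining steps by $(1+\zeta+o(1))T\bar n$.

By Lemma A.3, the pilot costs $\varepsilon^{-2-d}\lambda^{O(1)}$ steps in expectation, and the audit costs $O(\eta\varepsilon^{-\nu}\Gamma)$. All calls to $\mathrm{Fit}$ in Step 4 together cost $\lambda^{O(1)}/\varepsilon$. Each of these quantities is $o(\bar n)$.

**The checks pass.** With probability $1-O(\varepsilon)$, the bounds (10) and (11) hold and $\|\hat Q-Q^\star\|_\infty=O(\varepsilon/\lambda)$. We work on this event. Then $\|F-\hat Q\|_\infty=O(\varepsilon/\lambda)=o(\eta\varepsilon)$, so (C1) passes.

Every window has radius $O((\varepsilon/\eta)^{1/\beta})=o(\varepsilon/\lambda)$. The band contains $\{\Delta\le\varepsilon\lambda/2\}$, while the band and all windows lie in $\{\Delta\le2\varepsilon\lambda\}$. The latter set has volume $\varepsilon^{\alpha+o(1)}$ and shrinks to $\Sigma$.

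Near $\Sigma$, all but the two best actions have gaps bounded away from zero. The standard deviations of those two are bounded away from zero, and $\hat\sigma=\sigma+o(1)$. Thus (C2) passes. Moreover, $\log\#\mathcal B=(1+o(1))k$, so
$$
b^2=2\ell+o(\Gamma),\qquad z^2=2\bar k+o(\Gamma),\qquad\mu^2=(2+o(1))\overline\Lambda .
$$

**The quotas.** Every active coarse cell $c$ is within distance $o(1)$ of some $s_c\in\Sigma$, uniformly in $c$. All windows that meet $c$ request the two actions optimal at $s_c$. By (13), their requests satisfy $m_x^\pm=(1+o(1))\,v\bar n\,w(s_c)^{\nu-1}\sigma(s_c,a_x^\pm)$. Therefore
$$
U_c=(1+o(1))\,\bar n\,w(s_c)^\nu. \tag{17}
$$
Let $\omega$ attain (1), and let $v_0$ be the volume of a coarse cell. By (17) and the continuity of $p_\omega$, every active cell satisfies
$$
\int g_c\,p_\omega\ge(1-o(1))g_\star,\qquad g_\star:=\frac{U_{\min}v_0}{T\bar n}\asymp\eta^d. \tag{18}
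$$

**One epoch.** Let $V$ be the optimal value for the reward $g$ of the epoch and the discount $\gamma'=1-1/\lambda$. We first bound its span $\operatorname{sp}V$.

By (M1), there is a ball $B$ of fixed radius around a maximizer of $V$ on which $V\ge\max V-(1+\operatorname{sp}V)/2$. Uniform play reaches $B$ in expected time at most $D^2/|B|$. Since $0\le(1-\gamma')V\le1$, each step of delay loses at most one unit of value. Thus $\min V\ge\inf_BV-D^2/|B|$, and
$$\operatorname{sp}V\le1+2D^2/|B|=O(1).$$

Integrating the Bellman inequality against $\omega$ gives $(1-\gamma')\int Vp_\omega\ge\int gp_\omega$. Hence $(1-\gamma')V\ge\int gp_\omega-O(1/\lambda)$ everywhere. By Lemma A.3 and (R1), the fitted function has error $O(1/\lambda)$ with probability at least $1-\varepsilon^3$. Each greedy step then satisfies
$$
\mathbb E[g(s_{t+1})+V(s_{t+1})-V(s_t)\mid s_t,a_t]\ge\int gp_\omega-O(1/\lambda).
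$$
At any other step, the left side is at least $-\operatorname{sp}V$. Such steps occur only in windows, whose union has volume at most $\varepsilon^{\alpha+o(1)}$.

Apply Azuma–Hoeffding to the number of visits to this union, using (M2), and to the sum of the displayed increments. The values of $V$ telescope. With probability $1-O(\varepsilon^3)$, the average of $g(s_{t+1})$ over the epoch is at least $\int gp_\omega-O(1/\lambda)$. By (18), this is at least $(1-o(1))g_\star$.

**The quotas are filled.** Let $J=\lceil(1+\zeta)T\bar n/n_1\rceil\asymp1/\varepsilon$, which is below the limit in Step 4. For the analysis, run $J$ full epochs even if the quotas are filled earlier. With probability $1-O(\varepsilon^2)$, the preceding bound holds in all of them.

Treat the epoch averages of the $g_c$ as losses. The regret of exponential weights is $O(\varepsilon^{-1/2}\log(1/\eta))=o(Jg_\star)$. Thus $G_c\ge(1-o(1))Jn_1g_\star$ for every active $c$. In other words, $c$ receives at least $(1+\zeta-o(1))U_cv_0$ arrivals.

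For a fine cell $y\subset c$, compare the arrivals per unit volume in $y$ and in $c$. Their compensators differ by $o(\bar n)$, by uniform continuity of $p$. Since $\bar nv\ge\eta^{O(1)}\varepsilon^{-2}$, Freedman's inequality bounds all the martingale parts by $\eta\bar n$ with probability $1-O(\varepsilon)$. At most $J=o(\bar nv)$ arrivals fall at the end of an epoch, where they cannot be used.

Each $y\subset c$ therefore has at least $(1+\zeta-o(1))U_cv\ge\sum_am(y,a)$ usable visits. All quotas are filled within $Jn_1=(1+\zeta+o(1))T\bar n$ epoch steps.

**No alarm is raised.** Throughout the window of $x$, we have $F(s,a)=\hat Q(x,a)+O(\varepsilon/\lambda)$. Hence $X_x-\hat X_x=M_x+O(\sqrt\Gamma/\lambda)$. By (15), the probability of an alarm is at most
$$
2\,\#\mathcal B\;e^{-z^2/2+2\eta\Gamma}\le2e^{-\eta^{1/4}\Gamma/2+2\eta\Gamma}=o(\lambda^{-2}).
$$

**Exceptional events.** Altogether, the algorithm needs further epochs, uniform completion or the fallback with probability $o(\lambda^{-2})$. Whenever Step 3 is reached, all quotas are at most $C\Gamma\varepsilon^{-2}$. By the limit on the number of epochs and by Lemma A.3, each of these three stages has conditional expected length $O(\lambda\bar n)$ once it starts. Their total contribution is $o(\bar n)$. ∎

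### A.5 Technical lemmas

**Lemma A.5.** *If $|X_x-\hat X_x|\le z$ and (2) holds, then $\hat X_x<z$ and $X_x\le\mu-\sqrt{b^2+(\kappa_x^+)^2}$.*

*Proof.* We have $b\le2z$ and $2\mu=b+z+b^2/(4z)$. Hence $y_\star:=b+z-\mu$ lies in $[0,z]$. If $\hat X_x\ge y_\star$, then $\kappa_x^-=0$ and $X_x\ge y_\star-z=b-\mu$, which contradicts (2). Thus $0\le\hat X_x<y_\star\le z$.

The function $\Phi(y)=\sum_\pm\sqrt{b^2+(z-\mu\pm y)_+^2}$ is even and convex. Therefore
$$
\Phi(\hat X_x)\le\Phi(y_\star)=b+\sqrt{b^2+\Big(z-\frac{b^2}{4z}\Big)^2}=b+z+\frac{b^2}{4z}=2\mu .
$$
Combining this with (2) gives the second claim. ∎

The last lemma shows that one of many rare deviations is very likely to occur, even though the statistics come from a single adaptive trajectory.

**Lemma A.6.** *Work under the conditioning of Section A.3. Let $\mathcal X$ be a family of band cells with disjoint windows. Fix signs $e_x$ and numbers $0\le u_x\le\sqrt\Gamma/(2\eta)$, and put $q_x=\exp(-u_x^2/2-u_x\rho-\eta\Gamma)$. Then*
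$$
\mathbb P\big(|e_xM_x-u_x|\ge\rho\ \text{ for all }x\in\mathcal X\big)\le\exp\Big(-\frac12\sum_{x\in\mathcal X}q_x\Big).
$$

*Proof.* Let $Z_x(u)=\exp(ue_xM_x-\Psi_x(ue_x))$. Each transition contributes to at most one cell of $\mathcal X$. Any product of such variables, with at most one factor per cell, is therefore the final value of a bounded martingale of mean one. Define
$$
W_x=1+q_x\Big(\tfrac14Z_x(u_x-\rho)+\tfrac14Z_x(u_x+\rho)-Z_x(u_x)\Big).
$$
Expanding the product gives $\mathbb E\prod_xW_x=\prod_x(1-q_x/2)$.

By (14),
$$
\frac{Z_x(u_x\pm\rho)}{Z_x(u_x)}\ge\exp\big(\pm\rho(e_xM_x-u_x)-\rho^2/2-2\eta\Gamma\big).
$$
If $|e_xM_x-u_x|\ge\rho$, one of these two ratios is at least $e^{\rho^2/2-2\eta\Gamma}\ge4$, so $W_x\ge1$. Otherwise (14) gives $Z_x(u_x)\le1/q_x$, so $W_x\ge0$.

Thus $\prod_xW_x$ dominates the indicator of the event in the statement. Taking expectations completes the proof. ∎
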